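# The Running Time of Parallel Greedy Matching: Cliques, Girth and Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel greedy matching process, all unmatched vertices simultaneously pick a random unmatched neighbour, and two vertices that pick each other are matched. We determine how many rounds pass before the matching is maximal. On every $n$-vertex graph of maximum degree $\Delta$, the process stops within $\Delta+O(\sqrt{\Delta\log n}+\log n)$ rounds with high probability. For every $\Delta\ge2$, a disjoint union of cliques is asymptotically the slowest input. If the girth is at least $g\to\infty$, then $(1+o(1))(\Delta+\sqrt{2\log_2 n}+(\log_2 n)/g)$ rounds suffice, and none of the three constants can be lowered. On $\mathbb G(n,p)$, whenever $np$ is bounded away from zero, the number of rounds is $(1+o(1))(np+\sqrt{2\log_2 n})$ with high probability.

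The starting point is a function of the degree sequence whose expectation contracts in each round, on every graph, at the rate found in a large clique. A local version of this argument breaks the residual graph into small components. A counting argument then shows how long such a component can survive.

## 1 Introduction

Few rules for building a matching need less coordination than the following one. Each unmatched vertex points to a uniformly random unmatched neighbour. Two vertices that point to each other are matched, and the others try again. The rule needs no identifiers, no priorities and no knowledge of the size of the graph.

A single round is well understood. Métivier, Saheb and Zemmari [MSZ03] studied it as a rendezvous procedure and asked whether the complete graph is the least likely to produce a match. Dietzfelbinger and Tamaki [Die02, DT05] proved that it is. The repeated process is harder, because each round changes the degrees that govern the next.

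Vishvajeet and Teganahally Sridhara [VT26] recently analysed the repeated process on $\mathbb G(n,p)$ with $np=\Theta(\log^{1+\epsilon}n)$. They follow it for a small constant multiple of $np$ rounds, and they ask what happens at other densities and in the end-game. For general graphs, the best bound we know on the total number of rounds is the elementary $O(\Delta\log n)$, recalled in Section 2.

We find the duration of the whole process, both in the worst case and on random graphs. Let $T(G)$ be the number of rounds until the matching is maximal.

> **Result (Informal).** Let $G$ have $n$ vertices and maximum degree at most $\Delta$. Each of the following holds with high probability.
>
> 1. $T(G)\le\Delta+O(\sqrt{\Delta\log n}+\log n)$.
> 2. For $2\le\Delta<n$, $T(G)$ is at most $1+o(1)$ times the running time on $\lfloor n/(\Delta+1)\rfloor$ disjoint copies of $K_{\Delta+1}$.
> 3. If $G$ has girth at least $g\to\infty$, then $T(G)\le(1+o(1))\big(\Delta+\sqrt{2\log_2n}+(\log_2 n)/g\big)$.
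> 4. If $G\sim\mathbb G(n,p)$ and $np$ is at least a positive constant, then $T(G)=(1+o(1))\big(np+\sqrt{2\log_2 n}\big)$.

These are Theorems 1–4. In particular, the worst-case running time is $\Theta(\Delta+\log n)$ for $\Delta\ge2$. On random graphs of constant average degree it is only about $\sqrt{2\log_2n}$, with a leading constant that does not depend on the degree.

### 1.1 Proof Overview

**What slows a vertex down?** In a regular graph, each vertex loses one neighbour per round in expectation. This suggests a running time of about $\Delta$. But the residual graph does not stay regular. A vertex $v$ loses neighbours slowly when the vertices two steps away have much larger degree than $v$, since these rarely return the proposals of its neighbours.

**A potential that contracts.** The effect is reciprocal. If $w$ slows down $v$, then $v$ speeds up $w$, and $w$ has the larger degree. Irregularity therefore helps any potential that gives more weight to larger degrees. We show that
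$$\Phi_\theta=\sum_v \deg(v)\,e^{\theta\deg(v)}$$
shrinks in expectation by the factor $\exp(-(1-e^{-2\theta})/2)$ in every round. This factor is the Laplace transform of twice a Poisson variable of mean $1/2$, which is the limiting number of vertices that a large clique loses in a round. Theorem 1 follows from Markov's inequality.

**From the whole graph to small components.** The potential does not see the girth. For finer bounds we show that, when $\Delta$ is at most polylogarithmic, all components have polylogarithmic size after $(1+\varepsilon)\Delta+O((\log\log n)^4)$ rounds. Each vertex whose degree is behind schedule can be traced to a nearby vertex that was unlucky. The reciprocity above limits how many vertices one unlucky vertex can delay.

**How long can a small component survive?** A clique can stall for a round with constant probability. A tree cannot stall, because some pair of proposals in it is always mutual. A tree that lasts $i\ge2$ more rounds must therefore have $i$ vertices of degree at least two. To avoid many matches, almost all of them must make a prescribed choice, which has probability about $2^{-i}$. Surviving $t$ rounds thus has probability about $2^{-t^2/2}$, and this equals $1/n$ at $t=\sqrt{2\log_2n}$. A cycle of length $g$ can stall with probability $2^{1-g}$, which explains the term $(\log_2n)/g$.

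**Why the terms add.** On $\mathbb G(n,p)$ with large $np$, typical degrees fall by one per round for almost $np$ rounds. At that point we show that $n^{1-o(1)}$ copies of a nearly optimal tree separate from the rest of the graph. One of them survives for about $\sqrt{2\log_2n}$ further rounds.

Our results concern time, and we do not estimate the final number of unmatched vertices. The fast decay of $2^{-t^2/2}$ also suggests a finer question:

<p align="center"><i>For constant c, is the running time on 𝔾(n, c/n) concentrated on two values?</i></p>

### 1.2 Related Work

The closest work is [VT26], from which we take the viewpoint of following the degree loss of individual vertices. Its Section 1.2 also discusses a proof of almost sure termination by Fontaine and Zemmari, and a bound of Ouled Abdallah for a variant of the process.

Theorem 2 is an asymptotic, many-round counterpart of the theorem of [Die02, DT05]. For bounded degrees we need a version of their theorem in terms of the maximum degree rather than the number of vertices (Proposition 6.1). Its proof uses the recursion behind Godsil's path trees [God81]. For regular graphs, a comparison of this kind with the clique appears in Borbényi and Csikvári [BC20, Theorem 3.3].

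Breaking a graph into small components by a random process goes back to Beck [Bec91]. It was developed for distributed algorithms by Barenboim, Elkin, Pettie and Schneider [BEPS16]; see also [GHMN26]. We use the standard count of well-separated connected sets from this method. Approximate preservation of regularity, which we prove for our process in Lemma 4.3, was shown for Luby's algorithm in [KPSW25].

Algorithms in which a vertex may answer the proposals it receives can be much faster. That of Israeli and Itai [II86] takes $O(\log n)$ rounds. For arbitrary randomized distributed algorithms, Khoury and Schild [KS25] prove a lower bound of $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. Our subject is the exact behaviour of the mutual-proposal rule itself.

### 1.3 Organization

Sections 2 and 3 define the process and collect one-round estimates. Section 4 treats the potential and proves Theorem 1. Section 5 shows that the residual graph breaks into small components. Sections 6, 7 and 8 prove Theorems 2, 3 and 4. Standard tools and routine properties of $\mathbb G(n,p)$ are in the Appendix.

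## 2 The Process and Its Running Time

All graphs are finite and simple.

> **Parallel Greedy Matching.** Set $G_0=G$. In round $t=1,2,\dots$:
>
> 1. Each non-isolated vertex of $G_{t-1}$ independently proposes to a uniformly random neighbour in $G_{t-1}$.
> 2. Each edge whose endpoints propose to each other joins the matching.
> 3. Deleting the endpoints of these edges from $G_{t-1}$ gives the *residual graph* $G_t$.

The *running time* is $T(G):=\min\{t: G_t\text{ has no edge}\}$.

Call a vertex *active* if it is unmatched and has an unmatched neighbour. An active vertex is matched in the next round with probability at least $1/\Delta$, as observed in [VT26]. Hence $\Pr(T(G)>t)\le n(1-1/\Delta)^t$, which gives the bound $O(\Delta\log n)$.

## 3 Notation and Preliminaries

Logarithms are natural unless a base is shown, and $L:=\log\log n$. "With high probability" (w.h.p.) means with probability tending to one, along any sequence of inputs satisfying the hypotheses. A forest has girth at least $g$ for every $g$. We write $\deg_t(v)$ for the degree of $v$ in $G_t$, and set it to zero if $v$ has been matched.

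**One round.** Consider a round on a graph $H$, ignoring isolated vertices. Let $d_v$ and $N(v)$ be the degree and neighbourhood of $v$. Let $I_e$ indicate that the edge $e=uv$ is matched, and put
$$p_e:=\mathbb E I_e=\frac1{d_ud_v},\qquad r(u):=\sum_{e\ni u}p_e,\qquad Y:=\sum_e I_e .$$
For a vertex set $W$, let $X(W)$ be the number of vertices of $W$ that are matched in the round.

**The two-step kernel.** For vertices $v,w$, possibly equal, define
$$\kappa(v,w):=\sum_{u\in N(v)\cap N(w)}\frac1{d_u}.$$
This kernel is symmetric. Writing $\rho(v)$ for the expected number of matched neighbours of $v$, we have
$$\sum_w\kappa(v,w)=d_v,\qquad \rho(v)=\sum_{u\in N(v)}r(u)=\sum_w\frac{\kappa(v,w)}{d_w}.\tag{1}$$

For $\theta>0$ put $c_\theta:=(1-e^{-2\theta})/2$. Then $\theta-\theta^2\le c_\theta\le1/2$.

**Lemma 3.1 (One-round estimates).**

- (a) For every vertex set $W$ and $\theta>0$, $\ \mathbb E e^{-\theta X(W)}\le\exp\big(-c_\theta\sum_{u\in W}r(u)\big)$.
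- (b) If $Z$ counts the matched edges in a fixed edge set and $\mu=\mathbb EZ$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.
- (c) For weights $w_e\ge0$, $\ \mathrm{Var}\big(\sum_e w_eI_e\big)\le\sum_e w_e^2p_e$.

*Proof.* By Fact A.1, the indicators of the events "$u$ proposes to $v$" are negatively associated. The $I_e$ are products of disjoint pairs of these indicators, so they are negatively associated too. Thus, for $w_e\ge0$,
$$\mathbb E\exp\Big(-\sum_ew_eI_e\Big)\le\prod_e\mathbb Ee^{-w_eI_e}\le\exp\Big(-\sum_ep_e(1-e^{-w_e})\Big).$$
For (a), take $w_e=\theta|e\cap W|$ and use $1-e^{-\theta j}\ge jc_\theta$ for $j=0,1,2$. For (b), take weight one on the given edges. Markov's inequality gives the bound $e^{\mu/2-(1-1/e)\mu}\le e^{-\mu/8}$. For (c), disjoint edges are matched independently, and two distinct edges sharing a vertex are never both matched. $\square$

## 4 Warmup: A Degree Potential Contracts on Every Graph

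For $\theta>0$ define $\Phi_\theta(H):=\sum_vd_ve^{\theta d_v}$. In this section we prove that $\Phi_\theta$ contracts, and derive an upper and a lower bound on the running time.

### 4.1 Irregularity Only Helps

**Lemma 4.1.** If $0<c\le1/2$ and $x>0$, then $e^{-cx}+e^{-c/x}\le2e^{-c}$.

*Proof.* By symmetry, take $x=e^y$ with $y\ge0$. The derivative of the left side has the sign of $c\sinh y-y$. This function is convex, vanishes at zero, and is negative just after zero. So the left side first decreases and then increases. It is therefore at most the larger of its value $2e^{-c}$ at $x=1$ and its limit $1$ at infinity. Finally, $2e^{-c}>1$. $\square$

**Lemma 4.2 (Contraction).** Let $H'$ be the residual graph after one round on any graph $H$. For every $\theta>0$,
$$\mathbb E\,\Phi_\theta(H')\le e^{-c_\theta}\,\Phi_\theta(H).$$

*Proof.* Write $c=c_\theta$. The new degree of $v$ is at most $d_v-X(N(v))$. By Lemma 3.1(a),
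$$\mathbb E\,\Phi_\theta(H')\le\sum_vd_ve^{\theta d_v}e^{-c\rho(v)}.$$
By (1), $\rho(v)$ is the average of $d_v/d_w$ under the probability weights $\kappa(v,w)/d_v$. Jensen's inequality gives
$$\mathbb E\,\Phi_\theta(H')\le\sum_{v,w}\kappa(v,w)\,e^{\theta d_v}e^{-cd_v/d_w}.\tag{2}$$
We pair the terms $(v,w)$ and $(w,v)$. If $a\ge b>0$, then $e^{\theta a}\ge e^{\theta b}$ and $e^{-ca/b}\le e^{-cb/a}$. Hence
$$e^{\theta a}e^{-ca/b}+e^{\theta b}e^{-cb/a}\le\tfrac12\big(e^{\theta a}+e^{\theta b}\big)\big(e^{-ca/b}+e^{-cb/a}\big)\le e^{-c}\big(e^{\theta a}+e^{\theta b}\big),$$
by Lemma 4.1. Since $\kappa$ is symmetric, the right side of (2) is at most $e^{-c}\sum_{v,w}\kappa(v,w)e^{\theta d_v}=e^{-c}\Phi_\theta(H)$. $\square$

### 4.2 A Tail Bound for the Running Time

For $t\ge\Delta$ define
$$\Lambda_\Delta(t):=\tfrac12\Big(t-\Delta-\Delta\log\frac t\Delta\Big).$$
This function is convex and increasing, and $\Lambda_\Delta(\Delta)=0$.

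**Theorem 1 (Every graph).** Let $G$ have $m\ge1$ edges and maximum degree at most $\Delta$. For every integer $t>\Delta$,
$$\Pr(T(G)>t)\le m\,e^{-\Lambda_\Delta(t)}.$$
In particular, for $0<\delta<1$, with probability at least $1-\delta$,
$$T(G)\le\Big\lceil\Delta+2\sqrt{\Delta\log(m/\delta)}+2\log(m/\delta)\Big\rceil .$$

*Proof.* We have $\Phi_\theta(G)\le2me^{\theta\Delta}$, and $\Phi_\theta(G_t)\ge2$ whenever $G_t$ has an edge. Lemma 4.2 and Markov's inequality give $\Pr(T(G)>t)\le me^{\theta\Delta-c_\theta t}$. Choosing $\theta=\frac12\log(t/\Delta)$ proves the first claim.

For $x>0$, apply $1+2y+2y^2\le e^{2y}$ with $y=\sqrt{x/\Delta}$. This gives
$$\Lambda_\Delta\big(\Delta+2\sqrt{\Delta x}+2x\big)\ge x,\tag{3}$$
and the second claim follows. $\square$

### 4.3 In Nearly Regular Graphs, Degrees Fall by One per Round

Lemma 4.2 bounds degrees from above. Counting edges turns this into a lower bound as well.

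Call an $n$-vertex graph *$d$-balanced*, where $d\le n$, if it has at least $n(d-d^{0.6})/2$ edges and satisfies $\Phi_\theta\le nd^2e^{\theta d}$ for $\theta=d^{-1/2}$. Every $d$-regular graph is $d$-balanced. Let $n_t$ and $m_t$ be the numbers of active vertices and of edges in $G_t$.

**Lemma 4.3 (Trajectory of the degrees).** Let $G$ be $d$-balanced with $d\to\infty$, and put $t_0=\lfloor d-d^{0.9}\rfloor$. Then w.h.p., uniformly for $t\le t_0$,
$$n_t=(1+o(1))\,n\Big(1-\frac td\Big),\qquad\sum_{v\text{ active}}\big|\deg_t(v)-(d-t)\big|=o\big(n_t(d-t)\big).$$
In particular, $T(G)>t_0$ w.h.p.

*Proof.* Put $D_t=d+d^{0.6}-t$, so that $D_t\ge d^{0.9}$ for $t\le t_0$. Let $h_t$ be the total degree of the vertices with $\deg_t(v)>D_t$. By Lemma 4.2 with $\theta=d^{-1/2}$,
$$\mathbb Eh_t\le e^{-\theta D_t}\,\mathbb E\Phi_\theta(G_t)\le nd^2e^{\theta^2t-\theta d^{0.6}}\le nd^2e^{1-d^{0.1}}.$$
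So w.h.p. $\sum_{t\le t_0}h_t\le n/d^2$.

*Vertices.* Let $Y_{t+1}$ be the number of matches in round $t+1$. Given the past, the mean of $2Y_{t+1}$ is
$$\sum_u\frac1{d_u}\sum_{v\in N(u)}\frac1{d_v}\ge\frac{n_t-h_t}{D_t}.$$
Let $\xi_{t+1}$ be the deviation of $2Y_{t+1}$ from this mean. Since $n_{t+1}\le n_t-2Y_{t+1}$ and $D_{t+1}=D_t-1$,
$$\frac{n_{t+1}}{D_{t+1}}\le\frac{n_t}{D_t}+h_t-\frac{\xi_{t+1}}{D_{t+1}}.$$
There are at most $n/2$ matches in total. By Lemma 3.1(c), the martingale $\sum_t\xi_t/D_t$ has variance at most $2nd^{-1.8}$ at time $t_0$. As $n\ge d$, Kolmogorov's maximal inequality keeps it within $nd^{-1.3}$ of zero w.h.p. Therefore
$$n_t\le nD_t/D_0+O(nd^{-0.3})\qquad(t\le t_0).\tag{4}$$

*Edges.* Round $t+1$ deletes at most $\sum_{uv}(d_u+d_v)I_{uv}$ edges. This sum has conditional mean $\sum_{uv}(1/d_u+1/d_v)=n_t$. Its conditional variance is at most $2n^2$, by Lemma 3.1(c). So its accumulated deviation stays below $nd^{0.6}$ w.h.p. Summing (4), we get
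$$m_t\ge m_0-\sum_{s<t}n_s-nd^{0.6}\ge\frac{nD_t^2}{2D_0}-O(nd^{0.7}).\tag{5}$$

By (4) and (5),
$$\sum_{v\text{ active}}|\deg_t(v)-D_t|\le n_tD_t-2m_t+2h_t=O(nd^{0.7}).$$
Also $n_tD_t\ge2m_t-h_t$. Both claims follow, because $D_t^2/D_0\ge d^{0.8}/2$ and $D_t=(1+o(1))(d-t)$. $\square$

## 5 The Residual Graph Breaks into Small Components

We now localize the argument of Section 4. To cover sparse random graphs, we allow scattered vertices of exceptional degree.

**Definition 5.1 (Tame graphs).** Let $\lambda=\lceil\log n\rceil$ and $1\le D\le\log^3n$. An $n$-vertex graph is *$D$-tame* if its maximum degree is at most $\log^3n$, and every connected set of at most $\lambda L^2$ vertices contains fewer than $\lambda$ vertices of degree greater than $D$.

A graph of maximum degree at most $D$ is $D$-tame.

**Proposition 5.2 (Small components).** For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. If $G$ is $D$-tame, then w.h.p., after $\lceil(1-\varepsilon)^{-4}D+CL^4\rceil$ rounds every residual component has at most $\log^Cn$ vertices.

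*Proof.* Implicit constants may depend on $\varepsilon$. Put $D_j=(1-\varepsilon)^jD$, and let $J=O(L)$ be the first index with $D_J<1$. Divide time into stages $1,\dots,J$, where stage $j$ has
$$\ell_j:=\Big\lceil\frac{\varepsilon D_{j-1}+L^3/\varepsilon}{(1-\varepsilon)^4}\Big\rceil$$
rounds. The total length is at most $(1-\varepsilon)^{-4}D+O(L^4)$.

Let $A_j$ be the set of vertices of degree greater than $D_j$ at the end of stage $j$, with $A_0$ referring to the initial graph. Then $A_J$ is the set of vertices still active at the end.

At the start of a round in stage $j$, call a vertex $v$ *blocked* if
$$\sum_{w\in A_{j-1}}\kappa(v,w)>\varepsilon d_v,$$
where $\kappa$ and $d_v$ refer to the current graph. Call $v$ *exposed* if it is not blocked and $d_v>D_j$. Vertices outside $A_{j-1}$ have degree at most $D_{j-1}$. So by (1), every exposed vertex satisfies
$$\rho(v)\ge(1-\varepsilon)d_v/D_{j-1}\ge(1-\varepsilon)^2.\tag{6}$$

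For $j\ge1$, call $v$ *$j$-bad* if $v\in A_j\setminus A_{j-1}$ and $v$ is blocked in fewer than $\varepsilon\ell_j$ rounds of stage $j$. The vertices of $A_0$ are *$0$-bad*. A vertex is *bad* if it is $j$-bad for some $j$.

**Step 1: Separated vertices are rarely all bad.** Fix $v_1,\dots,v_\lambda$ at pairwise distance at least three in $G$, and stages $j_1,\dots,j_\lambda\ge1$. Define
$$Z:=\sum_{i}\ \sum_{\substack{\text{rounds of stage }j_i\\ \text{in which }v_i\text{ is exposed}}}\Big(\varepsilon(1-\varepsilon)^3-\varepsilon X(N(v_i))\Big).$$
Exposure is decided before a round starts, and the sets $N(v_i)$ are disjoint. In each round, apply Lemma 3.1(a) to the union of the neighbourhoods that contribute to $Z$. By (6) and $c_\varepsilon\ge\varepsilon(1-\varepsilon)$, successive conditioning gives $\mathbb Ee^Z\le1$.

A $j$-bad vertex is exposed in at least $(1-\varepsilon)\ell_j$ rounds of stage $j$, and loses at most $D_{j-1}-D_j=\varepsilon D_{j-1}$ neighbours in that stage. Its contribution to $Z$ is thus at least $\varepsilon(1-\varepsilon)^4\ell_j-\varepsilon^2D_{j-1}\ge L^3$. Hence
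$$\Pr(v_i\text{ is }j_i\text{-bad for all }i)\le e^{-\lambda L^3}.\tag{7}$$

**Step 2: Each cluster has few bad vertices.** Let $G^R$ join vertices at distance at most $R$ in $G$. A *cluster* is a component of the subgraph of $G^2$ induced by $A_0\cup\dots\cup A_J$.

For $j\ge1$, a vertex of $A_j$ that is not $j$-bad lies within distance two of $A_{j-1}$. So every vertex of a cluster $Q$ lies within distance $2J$ of a bad vertex of $Q$. The bad vertices of $Q$ therefore form a connected set in $G^{4J+2}$. Choose a maximal subset of them with pairwise distances at least three. This subset is connected in $G^R$, where $R=4J+6$.

Suppose it has at least $2\lambda$ vertices, and take a subset of exactly $2\lambda$ that is connected in $G^R$. These vertices lie in a connected set of $G$ of size at most $2\lambda R\le\lambda L^2$. By tameness, at least $\lambda$ of them are bad at a positive stage.

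The maximum degree of $G^R$ is $e^{O(L^2)}$. By Fact A.2, there are $e^{O(\lambda L^2)}$ choices for the $2\lambda$ vertices, the $\lambda$ among them, and their stages. By (7), w.h.p. no choice succeeds. By maximality, every cluster then has at most $2\lambda(1+\log^6n)\le\log^8n$ bad vertices.

**Step 3: A few bad vertices delay few others.** Fix a cluster $Q$. Let $V_j$ be the total degree of $A_j\cap Q$ at the end of stage $j$. Then $V_0\le\log^{11}n$.

Consider a round of stage $j$. If $v\in Q$, $w\in A_{j-1}$ and $\kappa(v,w)>0$, then $w\in Q$. By the symmetry of $\kappa$ and (1), the blocked vertices of $Q$ have total degree at most
$$\frac1\varepsilon\sum_{w\in A_{j-1}\cap Q}\ \sum_v\kappa(v,w)\le\frac{V_{j-1}}\varepsilon .$$
Sum this over the rounds of the stage. Since degrees only decrease, the vertices of $Q$ that are blocked in at least $\varepsilon\ell_j$ rounds end the stage with total degree at most $V_{j-1}/\varepsilon^2$. Every other vertex of $A_j\cap Q$ is in $A_{j-1}$ or is bad. Hence
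$$V_j\le(1+\varepsilon^{-2})V_{j-1}+\log^{11}n.$$
As $J=O(L)$, we get $V_J\le\log^Cn$ for a suitable $C$. Every residual component with an edge lies in $A_J\cap Q$ for a single cluster $Q$, so it has at most $\log^Cn$ vertices. $\square$

## 6 Disjoint Cliques Are Asymptotically the Slowest Graphs

Let $q_\Delta$ be the probability that a round on $K_{\Delta+1}$ produces no match. For example, $q_2=1/4$. We have $0<q_\Delta<1$ for all $\Delta\ge2$.

On $K_j$, the $r$-th factorial moment of $Y$ is
$$\frac{j(j-1)\cdots(j-2r+1)}{2^r(j-1)^{2r}}\longrightarrow2^{-r}\qquad(j\to\infty).$$
So $Y$ converges in distribution to $\mathrm{Poi}(1/2)$, and $q_\Delta\to e^{-1/2}$.

### 6.1 The Clique Is the Most Likely to Stall

**Proposition 6.1.** If $H$ has an edge and has maximum degree at most $\Delta$, then $\Pr(Y=0)\le q_\Delta$.

*Proof.* Let $V$ be the set of non-isolated vertices. For $s\in[0,1)$ and $S\subseteq V$, define
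$$\mu(S):=\mathbb E\prod_{e\subseteq S}(1-sI_e)=\sum_{M}(-s)^{|M|}\prod_{e\in M}p_e,$$
where $M$ runs over the matchings of $H[S]$ and the $p_e$ are those of $H$. Then $\mu(S)>0$. Moreover, $\mu(V)=1$ at $s=0$, and $\mu(V)\to\Pr(Y=0)$ as $s\to1$.

For $v\in S$, put $a(S,v):=d_v\,\mu(S)/\mu(S-v)>0$. Splitting the matchings according to the edge at $v$ gives
$$a(S,v)=d_v-s\sum_{u\in N(v)\cap S}\frac1{a(S-v,u)}.\tag{8}$$
For $K_{\Delta+1}$, this quantity depends only on $j=|V\setminus S|$. Denoting it by $\alpha_j$, and setting $\alpha_j=\Delta$ for $j>\Delta$, we have
$$\alpha_j=\Delta-\frac{s(\Delta-j)}{\alpha_{j+1}}\qquad(1\le j\le\Delta).$$
Downward induction gives $j\le\alpha_j\le\Delta$ in this range.

We claim that $a(S,v)\le\alpha_j$ in $H$ whenever $j=|V\setminus S|\ge1$. This is clear for $j\ge\Delta$. For smaller $j$, the vertex $v$ has at least $d_v-j$ neighbours in $S$. By (8) and downward induction,
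$$a(S,v)\le d_v-s(d_v-j)/\alpha_{j+1}.$$
The right side increases with $d_v$, since $\alpha_{j+1}\ge1$. This proves the claim.

Taking $S=V$ in (8) now gives $\mu(V)/\mu(V-v)\le1-s/\alpha_1$. Since a matching $M$ covers $2|M|$ vertices, we also have $\sum_v(\mu(V)-\mu(V-v))=2s\,\partial_s\mu(V)$. Together these yield
$$-2\,\partial_s\log\mu(V)\ge\frac{|V|}{\alpha_1-s},\tag{9}$$
with equality for $K_{\Delta+1}$. If $|V|\ge\Delta+1$, integrating over $s$ completes the proof.

If $|V|\le\Delta$, apply (9) with $|V|-1$ in place of $\Delta$. It then suffices to show that $(\alpha_1-s)/(\Delta+1)$ is nondecreasing in $\Delta\ge1$. Let $\alpha'_j$ be the values for $\Delta+1$. Downward induction gives
$$\alpha_j'-\alpha_j\ge1-s/\alpha'_{j+1}\ge0\qquad(1\le j\le\Delta).$$
Also $\alpha_2'\ge\Delta+1-(\Delta-1)/3\ge(\Delta+1)/2$. Therefore
$$\alpha_1'-\alpha_1\ge1-\frac{2s}{\Delta+1}\ge\frac{\Delta-s}{\Delta+1}\ge\frac{\alpha_1-s}{\Delta+1}.$$
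This rearranges to $(\alpha_1'-s)/(\Delta+2)\ge(\alpha_1-s)/(\Delta+1)$. $\square$

### 6.2 The Worst-Case Running Time

**Theorem 2 (Cliques are slowest).** Let $2\le\Delta<n$, where $\Delta$ is either fixed or tends to infinity with $n$. Define $\tau$ as follows.

- If $\Delta$ is fixed, then $\tau=\log n/\log(1/q_\Delta)$.
- If $\Delta\to\infty$, then $\tau>\Delta$ is the solution of $\tau-\Delta-\Delta\log(\tau/\Delta)=2\log n$.

Every $n$-vertex graph $G$ of maximum degree at most $\Delta$ has $T(G)\le(1+o(1))\tau$ w.h.p. If $G$ consists of $\lfloor n/(\Delta+1)\rfloor$ disjoint copies of $K_{\Delta+1}$ and isolated vertices, then $T(G)=(1+o(1))\tau$ w.h.p.

Every sequence $\Delta(n)$ has a subsequence of one of these two kinds. So disjoint cliques are asymptotically slowest for all $2\le\Delta(n)<n$.

*Proof.* Fix a small $\varepsilon>0$.

**Upper bound for $\Delta\to\infty$.** For $t\ge(1+\varepsilon/2)\tau$ we have $\Lambda_\Delta'(t)=(1-\Delta/t)/2\ge\varepsilon/6$. Hence $\Lambda_\Delta((1+\varepsilon)\tau)\ge\log n+\varepsilon^2\Delta/12$. Since $m\le n\Delta$, Theorem 1 gives
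$$\Pr\big(T(G)>\lceil(1+\varepsilon)\tau\rceil\big)\le\Delta e^{-\varepsilon^2\Delta/12}=o(1).$$

**Upper bound for fixed $\Delta$.** By Proposition 5.2, after $O(L^4)$ rounds all components have at most $\log^Cn$ vertices w.h.p. Follow the process on one of them. Choose a constant $0<\sigma\le1/(4\Delta)$ with $e^{-1/(16\Delta\sigma)}\le q_\Delta$. A round that starts with $x>0$ active vertices is *fast* if $Y>\sigma x$, and *slow* otherwise. There are at most $F=O(L)$ fast rounds.

Given the past, a round is slow with probability at most $q_\Delta$. If $\sigma x<1$, this is Proposition 6.1. Otherwise it follows from Lemma 3.1(b), since $\mathbb EY\ge x/(2\Delta)$.

The component therefore lasts $t+F$ rounds with probability at most $\binom{t+F}{F}q_\Delta^{\,t}\le(t+1)^Fq_\Delta^{\,t}$. For $t=\lceil(1+\varepsilon)\tau\rceil$ this is $n^{-1-\varepsilon+o(1)}$. A union bound over the components completes this case.

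**Lower bound.** Pass to a subsequence on which $\Delta/\log n\to\gamma\in[0,\infty]$. If $\gamma=\infty$, then $\tau=(1+o(1))\Delta$ by (3), and we apply Lemma 4.3 to one clique.

Otherwise there are $n^{1-o(1)}$ cliques, which evolve independently. Put $t=\lfloor(1-\varepsilon)\tau\rfloor$. It suffices to show that a given clique still has an edge after $t$ rounds with probability at least $n^{-1+\varepsilon/2}$.

If $\gamma=0$, the clique stays untouched with probability $q_\Delta^{\,t}=n^{-1+\varepsilon+o(1)}$. For fixed $\Delta$ this is the definition of $\tau$. For $\Delta\to\infty$ it holds because $q_\Delta\to e^{-1/2}$ and $\tau=(2+o(1))\log n$.

Now let $0<\gamma<\infty$. Then $\tau/\Delta$ tends to a constant greater than one, so we may assume $t>\Delta$. Fix a small $\eta>0$, and choose $A$ with $\Pr(\mathrm{Poi}(1/2)\le A)\ge1-\eta/2$. For all large $j$, a round on $K_j$ satisfies
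$$\Pr(Y=i)\ge(1-\eta)\Pr\big(\mathrm{Poi}(1/2)=i\ \big|\ \mathrm{Poi}(1/2)\le A\big)\qquad(0\le i\le A).$$
Put $a=\lfloor(1-\eta)\Delta/2\rfloor$. While the clique has had at most $a$ matches, it has at least $\eta\Delta$ vertices, so this estimate applies. The conditioned Poisson variable is stochastically smaller than the unconditioned one. Hence the probability of at most $a$ matches in $t$ rounds is at least
$$(1-\eta)^t\Pr(\mathrm{Poi}(t/2)=a)\ge\exp\big(-\Lambda_\Delta(t)-O(\eta\log n)\big),$$
by Stirling's formula. Convexity gives $\Lambda_\Delta(t)\le(1-\varepsilon)\log n$. Taking $\eta$ small enough finishes the proof. $\square$

## 7 The End-Game Is Short Without Short Cycles

Call a vertex of $H$ *inner* if its degree is at least two, and a *leaf* if its degree is one. Let $B$ be the set of inner vertices and $b=|B|$. Let $Y^*$ be the number of matched edges that meet $B$. A round decreases $b$ by at least $Y^*$.

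### 7.1 Rounds with Few Matches Are Unlikely

**Lemma 7.1 (Sparse graphs).** For every $\eta>0$ there is $\delta>0$ such that the following holds. If $H$ has girth at least $g\ge3$ and $H[B]$ has at most $(1+\delta)b$ edges, then
$$\Pr(Y^*\le\delta b)\le2^{-(1-1/g-\eta)b}.$$

*Proof.* Choose $\delta\le1/2$ with $6h_2(\delta)+\delta\le\eta$, where $h_2$ is the binary entropy function. For an outcome with $Y^*\le\delta b$, record three sets:

- the set $P$ of inner vertices that propose to a leaf;
- the set $M$ of matched edges inside $B$;
- the set $U$ of edges of $H[B]$ that carry no proposal.

A leaf always returns a proposal, so $|P|+|M|=Y^*\le\delta b$. Exactly $b-|P|-|M|$ edges of $H[B]$ carry a proposal, so $|U|\le2\delta b$. Each of the three sets thus has size at most $2\delta b$, within a ground set of size at most $2b$. There are at most $2^{6h_2(\delta)b}$ possible records.

Given the record, each component of $H[B]-U$ has one of two forms. It may be a tree in which all proposals point towards one vertex of $P$ or one edge of $M$. Otherwise it has exactly one cycle, which is oriented cyclically, and all other proposals point towards that cycle. There are at most $b/g$ such cycles, each with two orientations.

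So a record leaves at most $2^{b/g}$ possibilities for the proposals of $B\setminus P$. Each has probability at most $2^{-(1-\delta)b}$, as all these vertices have degree at least two. Multiplying the three bounds proves the lemma. $\square$

When $H[B]$ is denser, a bound on the mean will be enough.

**Lemma 7.2 (Large girth).** If $H$ has girth at least $g\ge8$ and $b\ge1$, then $\mathbb EY^*\ge b^{1-32/g}/300$.

*Proof.* Put $\mu=\mathbb EY^*$, $a=b^{8/g}$ and $z=8a^2$. By Fact A.3, a graph with $x\le b$ vertices and girth at least $g/2$ has at most $ax$ edges.

Let $S$ consist of the inner vertices that have more than $z$ inner neighbours or are adjacent to a leaf. At most $2ab/z=b/(4a)$ vertices are of the first kind. Each other vertex of $S$ is matched to a leaf with probability at least $1/(z+1)$. Hence
$$|S|\le b/(4a)+(z+1)\mu.$$

Vertices of $B\setminus S$ have degree at most $z$, so an edge between two of them has $p_e\ge z^{-2}$. At most $2z^2\mu$ vertices lie on such edges.

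Each remaining vertex of $B\setminus S$ has at least two neighbours in $S$. Replace it by an edge between two of them. This gives a simple graph on $S$ of girth at least $g/2$, so there are at most $a|S|$ such vertices. Altogether,
$$b\le2a|S|+2z^2\mu\le b/2+146a^4\mu,$$
which proves the lemma. $\square$

### 7.2 Long Survival Needs Many Unlikely Rounds

**Lemma 7.3.** If $H$ has girth at least $g$ and some execution on $H$ lasts at least $i\ge2$ rounds, then $b\ge\min\{i,g\}$.

*Proof.* If $H$ has a cycle, then $b\ge g$. Otherwise, take an edge that survives $i-1$ rounds, and consider the tree of $H$ containing it. In each of these rounds, following proposals from an endpoint of the edge leads to a directed cycle. In a forest, this cycle is a matched pair. So the tree has a matching of size $i\ge2$. Since the tree is connected, each edge of this matching has an inner endpoint. $\square$

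**Proposition 7.4 (End-game).** For every $\eta\in(0,1/6]$ there are positive constants $\delta,g_0,C_1$ with the following property. Let $N\ge3$, and let $H$ have at most $N$ vertices and girth at least $g\ge3$. Assume one of the following, and define $F$ accordingly:

- (a) $g\ge g_0$, and $F=\lceil C_1N^{32/g}\log N\rceil$;
- (b) every set of $s$ vertices spans at most $(1+\delta)s$ edges, and $F=\lceil C_1\log N\rceil$.

Then for every $x>0$, with $t=\lceil\sqrt{2x}+x/g\rceil$,
$$\Pr(T(H)>t+F)\le(t+1)^F\,2^{-(1-1/g-\eta)x}.$$

*Proof.* Take $\delta$ from Lemma 7.1 and write $\beta=1-1/g-\eta$. Put $\sigma=\min\{\delta,N^{-32/g}/600\}$ in case (a), and $\sigma=\delta$ in case (b). Call a round *fast* if $Y^*>\sigma b$ and *slow* otherwise, where $B$ and $b$ refer to the current residual graph. There are at most $1+\sigma^{-1}\log N\le F$ fast rounds, for a suitable $C_1$.

We claim that, given the past,
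$$\Pr(\text{the round is slow})\le2^{-\beta\min\{b,g\}}.\tag{10}$$
If $B$ spans at most $(1+\delta)b$ edges, this follows from Lemma 7.1. Otherwise we are in case (a), and Fact A.3 gives $b\ge(1+2\delta)^{g/2-1}$. Take $g_0\ge64$. Lemma 7.2 gives $\mathbb EY^*\ge\max\{2\sigma b,\sqrt b/300\}$. By Lemma 3.1(b), the round is slow with probability at most $e^{-\sqrt b/2400}$. This is at most $2^{-g}$ if $g_0$ is large enough.

Suppose $T(H)>t+F$. Then among the first $t+F$ rounds there are slow rounds $s_1>s_2>\dots>s_t$. From the start of round $s_i$, the execution lasts at least $i+1$ rounds. By Lemma 7.3, round $s_i$ starts with $b\ge\min\{i,g\}$.

There are at most $\binom{t+F}{F}\le(t+1)^F$ choices of these rounds. Applying (10) to them in chronological order gives
$$\Pr(T(H)>t+F)\le(t+1)^F\,2^{-\beta\sum_{i\le t}\min\{i,g\}}.$$
It remains to note that $\sum_{i\le t}\min\{i,g\}\ge\int_0^t\min\{y,g\}\,dy\ge x$. If $g\ge\sqrt{2x}$, the interval $[0,\sqrt{2x}]$ contributes $x$ to the integral. Otherwise the following interval of length $x/g$ does. $\square$

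### 7.3 The Running Time in Terms of Degree and Girth

**Theorem 3 (Girth).** Let $G$ have $n$ vertices, maximum degree at most $\Delta$, and girth at least $g$, where $g=g(n)\to\infty$. Then w.h.p.
$$T(G)\le(1+o(1))\Big(\Delta+\sqrt{2\log_2n}+\frac{\log_2n}g\Big).$$

*Proof.* If $\Delta\ge\log^2n$, use Theorem 1. Otherwise fix small $\varepsilon,\eta>0$ and apply Proposition 5.2 with $D=\max\{\Delta,1\}$. After $(1-\varepsilon)^{-4}\Delta+O(L^4)$ rounds, w.h.p. every component has at most $N=\log^Cn$ vertices.

Apply Proposition 7.4(a) to each component, with $x=(1+3\eta)\log_2n$. Since $g\to\infty$, we have $F=(\log n)^{o(1)}$, and so $(t+1)^F=n^{o(1)}$. A component therefore outlasts $t+F$ further rounds with probability at most $n^{-1-\eta+o(1)}$. W.h.p. none does. Since $L^4+F=o(\sqrt{\log n})$ and $\varepsilon,\eta$ are arbitrary, the theorem follows. $\square$

**Remark 7.5 (Sharpness).** A round on a $g$-cycle has no match with probability $2^{1-g}$. So for $g\to\infty$ with $g=o(\sqrt{\log n})$, a union of $\lfloor n/g\rfloor$ disjoint $g$-cycles needs $(1-o(1))(\log_2n)/g$ rounds w.h.p. The third constant in Theorem 3 is therefore optimal. Theorem 4(b) shows that the first two are optimal as well.

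## 8 Putting Everything Together: Random Graphs and Regular Graphs of Large Girth

We first construct trees that attain the rate in Proposition 7.4. Fix an integer $h\ge2$. Let $S_k$ be the tree on $x_1,\dots,x_k,y_1,\dots,y_k$ with edges
$$x_iy_i\quad(1\le i\le k),\qquad x_ix_{\lceil(i-1)/h\rceil}\quad(2\le i\le k).$$
Thus $S_k$ is an $h$-ary tree with a leaf attached to every vertex. Its maximum degree is at most $h+2$.

**Lemma 8.1 (Slow trees).** Fix $\varepsilon\in(0,1)$, choose $h$ with $\log_2(h+2)\le\varepsilon h$, and put $k=\lfloor(1-\varepsilon)\sqrt{2\log_2n}\rfloor$. If a graph has $n^{1-o(1)}$ components isomorphic to $S_k$, then w.h.p. its running time is at least $k$.

*Proof.* Suppose $x_j$ and $y_j$ propose to each other, and every other vertex of $S_j$ proposes towards this edge. Then it is the only match, and the residual graph is $S_{j-1}$. At most $j/h+1$ vertices of $S_j$ have degree above two, so this event has probability at least $2^{-j}(h+2)^{-j/h-1}$. Multiplying over $j\le k$,
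$$\Pr(T(S_k)\ge k)\ge2^{-(1+\varepsilon)k^2/2-O(k)}\ge n^{-1+\varepsilon-o(1)}.$$
The components evolve independently, so w.h.p. one of them lasts $k$ rounds. $\square$

**Theorem 4 (Exact asymptotics).** Suppose that either

- (a) $G\sim\mathbb G(n,p)$ and $d:=np\ge c$ for a constant $c>0$; or
- (b) $G$ is a $d$-regular graph on $n$ vertices with $d\to\infty$ and girth $\omega(\sqrt{\log n})$.

Then w.h.p.
$$T(G)=(1+o(1))\Big(d+\sqrt{2\log_2n}\Big).$$

*Proof.* In case (a) we assume the properties listed in Lemma B.1.

**Upper bound.** Case (b) follows from Theorem 3. In case (a) with $d\ge\log^2n$, the maximum degree is $(1+o(1))d$ and Theorem 1 applies.

So consider case (a) with $d\le\log^2n$, and fix small $\varepsilon,\eta>0$. The graph is $((1+\varepsilon)d+L^4)$-tame. By Proposition 5.2, after $(1+O(\varepsilon))d+O(L^4)$ rounds every component has at most $\log^Cn$ vertices w.h.p. By Lemma B.1(iv), Proposition 7.4(b) applies to all components, with $F=O(L)$.

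For components of girth at least $g=\log^{2/3}n$, take $x=(1+3\eta)\log_2n$. As in Theorem 3, w.h.p. they all finish within $(1+O(\eta))\sqrt{2\log_2n}$ further rounds.

For each $\ell<\log^{2/3}n$, at most $e^{3\ell L}$ components have girth $\ell$, by Lemma B.1(v). For these take $g=\ell$ and $x=\ell L^3$, so that $t+F=o(\sqrt{\log n})$. The probability that any of them outlasts this bound is at most
$$\sum_{\ell\ge3}e^{3\ell L+O(L^2)}\,2^{-\ell L^3/2}=o(1).$$
Letting $\varepsilon$ and $\eta$ tend to zero proves the upper bound.

**Lower bound.** Fix $\varepsilon$, and take $h$ and $k$ from Lemma 8.1. Passing to subsequences leaves three cases. If $d/\sqrt{\log n}\to\infty$, Lemma 4.3 suffices, since $G$ is $d$-balanced. If $d$ is bounded, Lemmas B.1(vi) and 8.1 suffice.

In the last case, $d\to\infty$ and $d=O(\sqrt{\log n})$. Take $t_0=(1-o(1))d$ from Lemma 4.3. We show that w.h.p. $G_{t_0+1}$ has $n^{1-o(1)}$ components isomorphic to $S_k$. Lemma 8.1 then gives $T(G)\ge t_0+k$, as required.

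*Finding trees.* Put $\hat d=d^{0.9}$. By Lemma 4.3, w.h.p. $G_{t_0}$ has $\hat n=n^{1-o(1)}$ active vertices, and their degrees satisfy $\sum_v|\deg_{t_0}(v)-\hat d|=o(\hat n\hat d)$. Fix such a graph. Form a set $W$ from its active vertices by discarding:

- vertices of degree above $2\hat d$, which have total degree $o(\hat n\hat d)$;
- leaves and their neighbours, of which there are $o(\hat n)$;
- vertices on cycles of length at most $2k+5$. There are $n^{o(1)}$ of these in case (a), by Lemma B.1(v), and none in case (b).

Then $W$ spans $(1-o(1))\hat n\hat d/2$ edges.

Any subgraph on $W$ with more than $(h+2)\hat n$ edges contains a subgraph of minimum degree at least $h+2$. There we can embed $S_{k+1}$ greedily. No short cycle meets $W$, so the embedding is injective and the copy is induced.

Choose copies one at a time, each time discarding all vertices within distance four of the new copy in $G_{t_0}$. All degrees are at most $\log^3n$, so each step discards polylogarithmically many edges. Since $\hat d\to\infty$, we obtain $n^{1-o(1)}$ copies at pairwise distance at least five.

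*Separating them.* Fix a copy $S$. It has $O(k\hat d)$ outside neighbours $u$. No short cycle meets $S$, so each $u$ has exactly one neighbour in $S$. Since $u$ is not a leaf, it has a further neighbour $u'$. Again because no short cycle meets $S$, the vertices $u'$ are distinct and are not adjacent to $S$.

Consider the following event in round $t_0+1$. Every pair $u,u'$ is matched, the edge $x_{k+1}y_{k+1}$ is matched, and every other vertex of $S$ proposes towards that edge along $S$. On this event, the rest of $S$ becomes a component isomorphic to $S_k$. The event prescribes $O(k\hat d)=O(\log^{0.95}n)$ proposals, so its probability is at least
$$(\log^3n)^{-O(\log^{0.95}n)}=n^{-o(1)}.$$
The events for different copies involve disjoint sets of vertices and are independent. W.h.p., $n^{1-o(1)}$ of them occur. $\square$

# Appendix

## A Standard Tools

**Fact A.1 (Negative association [DR98]).** Zero-one variables whose sum is always one are negatively associated. Negative association is preserved by taking unions of independent families, and by applying nondecreasing functions to disjoint subfamilies. If the $Z_i$ are negatively associated and the $f_i$ are nonnegative and nonincreasing, then $\mathbb E\prod_if_i(Z_i)\le\prod_i\mathbb Ef_i(Z_i)$.

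**Fact A.2 (Connected sets).** An $n$-vertex graph of maximum degree at most $D\ge1$ has at most $n(eD)^s$ connected vertex sets of size $s$.

**Fact A.3 (Moore bound [AHL02]).** A graph with average degree $\bar d\ge2$ and girth at least $g$ has at least $(\bar d-1)^{g/2-1}$ vertices.

## B Structure of $\mathbb G(n,p)$

**Lemma B.1.** Fix $c,\varepsilon,\delta,C>0$, and let $G\sim\mathbb G(n,p)$ with $d=np\ge c$. The following hold w.h.p.

- (i) The maximum degree is $(1+o(1))d$ if $d\ge\log^2n$, and at most $\log^3n$ otherwise.
- (ii) If $d\to\infty$, then $G$ is $d$-balanced.

If $d\le\log^2n$, the following also hold w.h.p.

- (iii) $G$ is $D$-tame for $D=(1+\varepsilon)d+L^4$.
- (iv) Every set of $s\le\log^Cn$ vertices spans at most $(1+\delta)s$ edges.
- (v) For every $\ell\ge3$, there are at most $\log^{3\ell}n$ cycles of length $\ell$.
- (vi) If $d=O(1)$ and $S$ is a given tree with $O(\sqrt{\log n})$ vertices, then $n^{1-o(1)}$ components are isomorphic to $S$.

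*Proof.* (i) Apply the Chernoff bound and a union bound.

(ii) The number of edges has mean at least $n(d-1)/2$ and variance at most $nd$. For $\theta=d^{-1/2}$,
$$\mathbb E\Phi_\theta(G)=n(n-1)pe^\theta\big(1+p(e^\theta-1)\big)^{n-2}\le e^2nd\,e^{\theta d}.$$
Apply the inequalities of Chebyshev and Markov.

(iii) Let $\lambda\le s\le\lambda L^2$. The expected number of $s$-vertex trees in $G$ with $\lambda$ marked vertices is at most
$$\binom nss^{s-2}p^{s-1}2^s\le e^{O(\lambda L^3)}.$$
Condition on the presence of one such tree. The total degree of its marked vertices is at most $2s+Z$, where $Z$ is a weighted sum of independent edge indicators. The weights are one or two, and add up to at most $\lambda n$. For a small constant $\theta=\theta(\varepsilon)>0$,
$$\mathbb Ee^{\theta Z}\le\exp\big(\lambda d(e^{2\theta}-1)/2\big)\le e^{(1+\varepsilon)\theta\lambda d}.$$
So all marked vertices have degree above $D$ with probability at most $e^{-\theta(\lambda L^4-2s)}$. A union bound and (i) give the claim.

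(iv) The expected number of violating sets of size $s$ is at most $n^s(esp)^{(1+\delta)s}=n^{-(\delta-o(1))s}$. Sum over $s$.

(v) The expected number of $\ell$-cycles is at most $d^\ell\le\log^{2\ell}n$. Apply Markov's inequality and sum over $\ell$.

(vi) Let $s=|V(S)|$. The expected number of such components is at least $\binom nsp^{s-1}(1-p)^{sn}=n^{1-o(1)}$, since $s\log s=o(\log n)$. Changing one edge changes this number by at most two. The Efron–Stein inequality therefore bounds its variance by $O(n^2p)=O(n)$, and Chebyshev's inequality finishes the proof. $\square$
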